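# Diagonal Solutions of Systems of Variational Inequalities Involving One Lipschitz Operator and Different Strongly Monotone Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a cyclic system of $m\ge3$ variational inequalities in a Hilbert space, generated by one $\mu$-Lipschitz operator $T$, positive parameters $r_k$, and $\lambda_k$-strongly monotone mappings $g_k$. Its diagonal solutions are the solutions of the ordinary variational inequality for $T$. We show that it has no others, for every choice of the constraint set, of $T$, and of the $g_k$, if and only if the polynomial $\prod_k(1-r_k\zeta/(2\lambda_k))$ is injective on the disc $|\zeta|\le\mu$. An exact criterion is also given for strongly monotone $T$. The proof rests on a sharp isoperimetric inequality for Lipschitz mappings on closed polygons. When every $g_k$ is the identity, the criteria remain sufficient, and for three equal parameters we find the exact bound.

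## 1. Introduction

Stampacchia's problem [1] asks for a point $x^*$ of a closed convex set $C$ such that $\langle Tx^*,x-x^*\rangle\ge0$ for all $x\in C$. Verma [2, 3] introduced a system of two such inequalities with one operator and two parameters, which was studied further by Chang et al. [4], among others. Inchan and Petrot [5] passed to three inequalities and placed a different strongly monotone mapping $g_k$ in each of them.

Systems with one operator are regarded as generalizations of Stampacchia's problem. However, each solution $x^*$ of that problem gives a *diagonal* solution $(x^*,\dots,x^*)$ of the system, and under the contraction hypotheses of [5] there is no other. This raises a question: *for which parameters can such a system have a solution that is not diagonal?*

The closest earlier results concern periodic orbits. Yorke [6] proved that a nonconstant periodic solution of a differential equation with a $\mu$-Lipschitz right-hand side in Euclidean space has period at least $2\pi/\mu$. Busenberg, Fisher, and Martelli [7] showed that a nonconstant $m$-periodic orbit of $x_{k+1}=x_k-rTx_k$ in a Hilbert space requires $r\mu\ge2\sin(\pi/m)$. This answers the question when $C$ is the whole space, every $g_k$ is the identity, and the parameters are equal. That bound is tied to the discrete Wirtinger inequality [8], which has a weighted version due to Izmestiev [9]. We know of no sharp result for unequal parameters.

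In this paper we answer the question for the system (2.1) below, for all $m\ge3$ and all parameters, when the worst case is taken over $C$, $T$, and the $g_k$ (Theorem 3.4 and Corollary 3.5). The answer does not depend on the order of the parameters, and the worst case is already attained by linear mappings of the plane. The bound of [7] is recovered as a special case. The main tool is Theorem 3.2, whose proof uses the Lipschitz condition on the diagonals of a polygon as well as on its sides. It combines the cotangent formula [10] with two ideas from the theory of frameworks: stress energies [11], and the construction of cable webs from Airy functions [12, 13].

## 2. Preliminaries

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed, and convex, and $P_C$ is the metric projection. We fix $m\ge3$ and read indices modulo $m$.

*Definition 2.1.* Let $\mu>0$ and $-\mu\le\nu<\mu$. We denote by $\mathcal M(\nu,\mu)$ the class of mappings $T:H\to H$ such that
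$$\|Tx-Ty\|\le\mu\|x-y\|,\qquad \langle Tx-Ty,x-y\rangle\ge\nu\|x-y\|^2,\qquad\forall x,y\in H.$$
Thus $\mathcal M(-\mu,\mu)$ consists of all $\mu$-Lipschitz mappings. A mapping that satisfies the second inequality with a constant $\lambda>0$ is called *$\lambda$-strongly monotone*.

Let $r_k,\lambda_k>0$, and let $g_k:H\to H$ be $\lambda_k$-strongly monotone. We consider the problem of finding $x_1,\dots,x_m\in C$ such that
$$\langle r_kTx_k+g_k(x_{k+1})-g_k(x_k),\,x-x_{k+1}\rangle\ge0,\qquad\forall x\in C,\quad k=1,\dots,m.\tag{2.1}$$
A solution is *diagonal* if $x_1=\dots=x_m$. The diagonal solutions are precisely those given by the solutions of Stampacchia's problem. The following special cases should be noted.

(i) If every $g_k$ is the identity $I$, then (2.1) reads
$$x_{k+1}=P_C[x_k-r_kTx_k],\qquad k=1,\dots,m.\tag{2.2}$$
For $m=3$ this is problem (2.10) of [5], up to the numbering.

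(ii) If $C=H$, then (2.1) reads $g_k(x_{k+1})=g_k(x_k)-r_kTx_k$. For $m=3$ and surjective $g_k$, this is the unconstrained case of problem (2.5) of [5], with a common operator and three different mappings $g_k$.

(iii) If $g$ is $\lambda$-strongly monotone and Lipschitz, then it is bijective. The system $g(x_{k+1})=P_C[g(x_k)-r_kTx_k]$, which for $m=3$ is problem (2.8) of [5], is then (2.2) for the points $g(x_k)$ and the $(\mu/\lambda)$-Lipschitz operator $T\circ g^{-1}$.

We identify $\mathbb R^2$ with $\mathbb C$, write $v\cdot w$ for its inner product, and let $J$ be the rotation through $\pi/2$, so that $\det(v,w)=Jv\cdot w$. For $u,x\in H^m$ and $y\in\mathbb C^m$, put
$$S(u,x)=\sum_k\langle u_k,x_k-x_{k+1}\rangle,\qquad Q(x)=S(x,x)=\frac12\sum_k\|x_{k+1}-x_k\|^2,$$
and let $A(y)=\frac12\sum_k\det(y_k,y_{k+1})$ be the signed area. Then
$$\sum_k y_k\,\overline{(y_k-y_{k+1})}=Q(y)+2iA(y).\tag{2.3}$$

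A *cyclic polygon with angles* $\alpha_k>0$, where $\sum_k\alpha_k=\pi$, is a convex polygon $\Gamma$ with vertices $z_k$ such that $|z_k|=\rho>0$ and $z_{k+1}=e^{2i\alpha_k}z_k$. All triangulations of $\Gamma$ will have the $z_k$ as their only vertices.

**Lemma 2.2** (see [14, Theorem 1]). *If each of the positive numbers $\ell_1,\dots,\ell_m$ is less than the sum of the others, then there is a cyclic polygon with these side lengths, unique up to congruence.*

**Lemma 2.3.** *Let $\Gamma$ be a triangulated cyclic polygon with angles $\alpha_k$. Let $X:\Gamma\to H$ be affine on each triangle, with $X(z_k)=x_k$. Then*
$$\int_\Gamma\big(\|\partial_1X\|^2+\|\partial_2X\|^2\big)=\frac12\sum_k\cot\alpha_k\,\|x_{k+1}-x_k\|^2.\tag{2.4}$$
*Consequently, every $y\in\mathbb C^m$ satisfies*
$$4|A(y)|\le\sum_k\cot\alpha_k\,|y_{k+1}-y_k|^2.\tag{2.5}$$

*Proof.* By the cotangent formula [10], each side $[z_j,z_k]$ of a triangle contributes $\frac12\|x_j-x_k\|^2$ times the cotangent of the opposite angle. The two angles opposite a diagonal are supplementary, so their contributions cancel. The angle opposite $[z_k,z_{k+1}]$ is $\alpha_k$. This proves (2.4). For the interpolant $Y$ of $y$, we have $\int_\Gamma\det DY=A(y)$ and $2|\det DY|\le|\partial_1Y|^2+|\partial_2Y|^2$, which gives (2.5). □

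*Notation.* Put $a_k=\lambda_k/r_k$ and
$$K=\{\zeta=\xi+i\eta:\ |\zeta|\le\mu,\ \xi\ge\nu,\ \eta>0\}.$$
For $\zeta\in K$, let $\theta_k(\zeta)=\arg(2a_k-\bar\zeta)\in(0,\pi)$ and $\Theta(\zeta)=\sum_k\theta_k(\zeta)$. Thus
$$2a_k=\xi+\eta\cot\theta_k(\zeta).\tag{2.6}$$

## 3. Main Results

We first record what a solution of (2.1) must satisfy.

*Remark 3.1.* Let $\ell_k=\|x_{k+1}-x_k\|$. Taking $x=x_k$ in (2.1) gives
$$a_k\ell_k^2\le\langle Tx_k,x_k-x_{k+1}\rangle.\tag{3.1}$$
If $\ell_k=0$, then $x_{k+1}$ solves Stampacchia's problem, and (3.1) for the next index gives $\ell_{k+1}=0$. Hence all sides of a nondiagonal solution are positive.

The next theorem bounds the sum of the right-hand sides of (3.1) in terms of the $\ell_k$ alone.

**Theorem 3.2.** *Let $x\in H^m$ have positive side lengths $\ell_k=\|x_{k+1}-x_k\|$, each less than the sum of the others. Let $Q=Q(x)$, and let $A$ be the area of the cyclic polygon with these side lengths. If $u\in H^m$ satisfies $\|u_j-u_k\|\le\|x_j-x_k\|$ for all $j,k$, then*
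$$\sum_k\langle u_k,x_k-x_{k+1}\rangle\le\sqrt{Q^2+4A^2}.\tag{3.2}$$
*For every such choice of side lengths, equality is attained in the plane.*

*Proof.* Let $\Gamma$ be the cyclic polygon, with vertices $z_k$, angles $\alpha_k$, and radius $\rho$. Define $\omega\in(0,\pi/2)$ by $\cot\omega=Q/(2A)$, so that
$$\sqrt{Q^2+4A^2}=Q\cos\omega+2A\sin\omega.$$
By (2.3), equality holds in (3.2) for $x_k=z_k$ and $u_k=e^{-i\omega}z_k$. We prove the inequality in three steps, writing $e_{jk}=z_k-z_j$.

*Step 1: weights on the chords.* Since $Q-2A\cot\omega=0$, there are real numbers $h_k$, indexed modulo $m$, such that
$$h_{k+1}-h_k=\tfrac12\ell_k^2-\cot\omega\,\det(z_k,z_{k+1}).$$
For $j\ne k$, define $\tau_{jk}$ by
$$\tfrac12\tau_{jk}|e_{jk}|^2=h_k-h_j+\cot\omega\,\det(z_j,z_k).\tag{3.3}$$
Then $\tau_{kj}=-\tau_{jk}$ and $\tau_{k,k+1}=1$. We claim that
$$|\tau_{jk}|\le1.\tag{3.4}$$

By antisymmetry, it suffices to prove $\tau_{jk}\le1$. Put
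$$f(s)=\sin s\,\cos(s+\omega)=\int_0^s\cos(2t+\omega)\,dt.$$
Let $N=\{j,j+1,\dots,k-1\}$, $\beta=\sum_{n\in N}\alpha_n$, and $c=2\rho^2/\sin\omega$. Since $z_k=e^{2i\beta}z_j$, we have
$$\tfrac12|e_{jk}|^2-\cot\omega\det(z_j,z_k)=-cf(\beta).$$
In particular $h_{n+1}-h_n=-cf(\alpha_n)$. Therefore $\sum_{n=1}^mf(\alpha_n)=0$, and
$$\tfrac12(1-\tau_{jk})|e_{jk}|^2=c\Big(\sum_{n\in N}f(\alpha_n)-f(\beta)\Big).\tag{3.5}$$

If $\beta+\omega\le\pi$, the right-hand side is nonnegative by repeated use of the identity
$$f(s)+f(t)-f(s+t)=2\sin s\,\sin t\,\sin(s+t+\omega).$$
Otherwise $\gamma=\pi-\beta<\omega$. For $n\notin N$ we then have $\alpha_n\le\gamma<\pi/2$, so $f(\alpha_n)\le\alpha_n\cos\omega$. Hence
$$\sum_{n\in N}f(\alpha_n)=-\sum_{n\notin N}f(\alpha_n)\ge-\gamma\cos\omega.$$
Since $f$ is $\pi$-periodic, we also have
$$-f(\beta)=\int_{-\gamma}^0\cos(2t+\omega)\,dt\ge\gamma\cos\omega.$$
So (3.5) is nonnegative in this case too, and (3.4) follows.

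*Step 2: an estimate on each triangle.* Let $h:\Gamma\to\mathbb R$ be the convex function whose graph is the lower boundary of the convex hull of the points $(z_k,h_k)$. The $z_k$ are extreme points of $\Gamma$, so $h(z_k)=h_k$. Choose a triangulation such that $h$ is affine on each triangle $\Delta$, with gradient $\nabla h_\Delta$. We write $|\Delta|$ for the area of $\Delta$ and orient its sides counterclockwise. Put
$$E_{jk}(u,x)=\tfrac12\langle u_j+u_k,x_j-x_k\rangle+\tfrac12\tau_{jk}\langle u_j-u_k,x_j-x_k\rangle.$$
Then $E_{kj}=-E_{jk}$ and $E_{k,k+1}(u,x)=\langle u_k,x_k-x_{k+1}\rangle$. Consequently
$$S=\sum_\Delta S_\Delta,\qquad\text{where } S_\Delta=\sum_{(j,k)\in\partial\Delta}E_{jk}.$$

We may assume that $H=\mathbb R^d$ and work with one coordinate at a time. For scalar data $u$ and $x$, let $p$ and $q$ be the gradients of their affine interpolants on $\Delta$. By Green's formula, the first terms of the $E_{jk}$ add up to $-|\Delta|\det(p,q)$. Thus
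$$S_\Delta(u,x)=p\cdot Bq,\qquad B=|\Delta|J+M,\qquad M=\frac12\sum_{(j,k)\in\partial\Delta}\tau_{jk}\,e_{jk}e_{jk}^{\mathsf T}.$$
By (3.3), $\operatorname{tr}M=2|\Delta|\cot\omega$. If $\tau_1,\tau_2,\tau_3$ are the weights of the three sides, then (3.4) gives
$$\det B=|\Delta|^2(1+\tau_1\tau_2+\tau_2\tau_3+\tau_3\tau_1)=\frac{|\Delta|^2}2\Big(\prod_n(1+\tau_n)+\prod_n(1-\tau_n)\Big)\ge0.$$

Let $R=\cos\omega\,I+\sin\omega\,J$, and let $M_0$ be the traceless part of $M$. Then $B=\frac{|\Delta|}{\sin\omega}R+M_0$ and $R^{\mathsf T}M_0=M_0R$. The matrix
$$L=BR^{\mathsf T}=\frac{|\Delta|}{\sin\omega}I+M_0R^{\mathsf T}$$
is symmetric, with positive trace and nonnegative determinant. It is therefore positive semidefinite. Moreover,
$$L+R^{\mathsf T}LR=\frac{2|\Delta|}{\sin\omega}I+2\cos\omega\,M_0=2\cos\omega\,M+2|\Delta|\sin\omega\,I.$$
Since $p\cdot Bq=p\cdot LRq\le\frac12p\cdot Lp+\frac12Rq\cdot LRq$ and $q\cdot Mq=S_\Delta(x,x)$, we obtain
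$$S_\Delta(u,x)\le\tfrac12(p\cdot Lp-q\cdot Lq)+\cos\omega\,S_\Delta(x,x)+\sin\omega\,|\Delta|\,|q|^2.\tag{3.6}$$

The three matrices $e_{jk}e_{jk}^{\mathsf T}$ form a basis of the symmetric $2\times2$ matrices, so we may write
$$L=\sum_{(j,k)\in\partial\Delta}w^\Delta_{jk}\,e_{jk}e_{jk}^{\mathsf T}.$$
For an edge $\{j,k\}$ of the triangulation, let $w_{jk}$ be the sum of its coefficients over the one or two triangles containing it.

Now add (3.6) over all triangles and coordinates. The terms $|\Delta||q|^2$ add up to the integral (2.4), which depends only on the side lengths. It thus equals its value for the identity map of $\Gamma$, namely $2A$. Hence
$$S(u,x)\le\frac12\sum_{\text{edges}}w_{jk}\big(\|u_j-u_k\|^2-\|x_j-x_k\|^2\big)+Q\cos\omega+2A\sin\omega.\tag{3.7}$$
It remains to show that every $w_{jk}$ is nonnegative.

*Step 3: signs of the coefficients.* Let $\Delta$ have vertices $z_j,z_k,z_l$ in counterclockwise order. Put $e=e_{jk}$ and $e'=e_{jl}$, so that $\det(e,e')=2|\Delta|$. Put also $t_{jn}=(1+\tau_{jn})/2\in[0,1]$.

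Take scalar data with $u_j=1$ and $u_k=u_l=0$. Then $Lp=-w^\Delta_{jk}e-w^\Delta_{lj}e'$, while
$$S_\Delta(u,x)=E_{jk}-E_{jl}=-q\cdot(t_{jk}e-t_{jl}e')$$
for every $x$. Since $L=L^{\mathsf T}=RB^{\mathsf T}$, it follows that
$$w^\Delta_{jk}\,e+w^\Delta_{lj}\,e'=R(t_{jk}e-t_{jl}e').\tag{3.8}$$

Suppose that $(l,j)$ is a side of $\Gamma$. Then $t_{jl}=0$, and applying $\det(e,\cdot)$ to (3.8) gives
$$2|\Delta|\,w^\Delta_{lj}=t_{jk}|e|^2\sin\omega\ge0.$$

To treat the diagonals, apply $\det(\cdot,e')$ to (3.8):
$$2|\Delta|\,w^\Delta_{jk}=2|\Delta|\,t_{jk}\cos\omega+\sin\omega\,\big(t_{jl}|e'|^2-t_{jk}\,e\cdot e'\big).\tag{3.9}$$
The vertices lie on a circle centered at $0$, so $\frac12|e_{jn}|^2=-z_j\cdot e_{jn}$. By (3.3), for $n=k,l$,
$$t_{jn}|e_{jn}|^2=G\cdot e_{jn},\qquad G=\nabla h_\Delta-z_j+\cot\omega\,Jz_j=\nabla h_\Delta+\frac{RJz_j}{\sin\omega}.$$
Substituting this and $|e|^2e'=(e\cdot e')e+2|\Delta|Je$ into (3.9) yields
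$$w^\Delta_{jk}|e|^2=G\cdot Re=\nabla h_\Delta\cdot Re_{jk}+\frac{\det(z_j,z_k)}{\sin\omega}.\tag{3.10}$$

Let $(j,k)$ be a diagonal, with $\Delta$ on its left and $\Delta'$ on its right. By the convexity of $h$, we have $\nabla h_\Delta-\nabla h_{\Delta'}=\kappa Je_{jk}$ with $\kappa\ge0$. Add (3.10) for the side $(j,k)$ of $\Delta$ and the side $(k,j)$ of $\Delta'$. The determinants cancel, and we get $w_{jk}=\kappa\sin\omega\ge0$. Now (3.7) implies (3.2). □

**Corollary 3.3.** *Let $x$, $Q$, and $A$ be as in Theorem 3.2. Let $T\in\mathcal M(\nu,\mu)$ and $u_k=Tx_k$. Then there is $\xi+i\eta\in K$ such that $S(u,x)\le\xi Q+2\eta A$.*

*Proof.* Let $\omega$ be as above. If $\mu\cos\omega\ge\nu$, apply Theorem 3.2 to $u/\mu$ and take $\xi+i\eta=\mu e^{i\omega}$.

Otherwise, put $\xi=\nu$, $\eta=\sqrt{\mu^2-\nu^2}$, and $c=\nu-\eta\cot\omega$. Since $\nu>\mu\cos\omega$ and $\eta<\mu\sin\omega$, we have $c>0$. So $T-cI$ is Lipschitz with constant $\sqrt{\mu^2-2c\nu+c^2}=\eta/\sin\omega$. Theorem 3.2 gives
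$$S(u,x)\le cQ+\frac{\eta}{\sin\omega}(Q\cos\omega+2A\sin\omega)=\nu Q+2\eta A.\qquad\square$$

We can now answer the question of the introduction.

**Theorem 3.4.** *Let $m\ge3$, $\mu>0$, $-\mu\le\nu<\mu$, and $r_k,\lambda_k>0$. The following are equivalent.*

(i) *$\Theta(\zeta)=\sum_{k=1}^m\arg(2\lambda_k/r_k-\bar\zeta)<\pi$ for every $\zeta\in K$.*

(ii) *For every $H$ and $C$, every $T\in\mathcal M(\nu,\mu)$, and all $\lambda_k$-strongly monotone $g_k$, each solution of (2.1) is diagonal.*

(iii) *The assertion in (ii) holds when $C=H=\mathbb R^2$ and $T,g_1,\dots,g_m$ are linear.*

*Proof.* Assume (i). Given $\zeta\in K$, choose $\alpha_k>\theta_k(\zeta)$ with $\sum_k\alpha_k=\pi$. By (2.5) and (2.6), every nonconstant $y\in\mathbb C^m$ satisfies
$$\xi Q(y)+2\eta|A(y)|<\sum_ka_k|y_{k+1}-y_k|^2,\qquad\forall\,\xi+i\eta\in K.\tag{3.11}$$

Suppose that $x$ is a nondiagonal solution, and put $u_k=Tx_k$. By Remark 3.1, all $\ell_k$ are positive and $\sum_ka_k\ell_k^2\le S(u,x)$. If each $\ell_k$ is less than the sum of the others, Corollary 3.3 contradicts (3.11), applied to the cyclic polygon with these sides.

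In the remaining case, one side equals the sum of the others. After a cyclic renumbering, $x_k=x_1+s_ke$, where $\|e\|=1$ and $s_1<\dots<s_m$. Put $d_k=s_{k+1}-s_k$ for all $k$ modulo $m$, and $v_k=\langle u_k,e\rangle$. Then
$$\sum_ka_kd_k^2\le S(u,x)=\sum_{k<m}(v_m-v_k)d_k\le\mu\sum_{k<m}(s_m-s_k)d_k=\frac\mu2\sum_kd_k^2.\tag{3.12}$$
On the other hand, letting $\zeta\to\mu$ in (3.11) shows that the form $\sum_k(2a_k-\mu)\delta_k^2$ is nonnegative on the real hyperplane $\sum_k\delta_k=0$. So equality holds throughout (3.12), and hence also in (3.1). This gives
$$v_k=\mu s_k+b,\qquad a_kd_k=-v_k$$
for some constant $b$. Moreover, $d$ minimizes the form on the hyperplane, so
$$(2a_k-\mu)d_k=-\mu(s_k+s_{k+1})-2b$$
does not depend on $k$. Thus $s_1=s_3$, which is a contradiction. This proves (ii).

Clearly (ii) implies (iii). Finally, suppose that $\Theta(\zeta)\ge\pi$ for some $\zeta\in K$. Choose $0<\alpha_k\le\theta_k(\zeta)$ with $\sum_k\alpha_k=\pi$, and let $z_k$ be the vertices of a cyclic polygon with these angles. On $\mathbb C$, define
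$$Tx=\bar\zeta x,\qquad g_k(x)=\gamma_kx,\qquad\gamma_k=\frac{r_k\bar\zeta}{1-e^{2i\alpha_k}}=\frac{r_k\bar\zeta}2(1+i\cot\alpha_k).$$
Then $T\in\mathcal M(\nu,\mu)$. By (2.6),
$$\operatorname{Re}\gamma_k=\tfrac12r_k(\xi+\eta\cot\alpha_k)\ge\lambda_k,$$
so $g_k$ is $\lambda_k$-strongly monotone. Since $g_k(z_{k+1})=g_k(z_k)-r_kTz_k$, the $z_k$ form a nondiagonal solution, and (iii) fails. □

If $\nu>0$, Stampacchia's problem has exactly one solution. Condition (i) then guarantees that (2.1) is uniquely solvable.

Without monotonicity of $T$, the criterion takes the following form.

**Corollary 3.5.** *Let $m\ge3$. Every solution of (2.1) is diagonal, for every $H$ and $C$, every $\mu$-Lipschitz $T$, and all $\lambda_k$-strongly monotone $g_k$, if and only if*
$$\Pi(\zeta)=\prod_{k=1}^m\Big(1-\frac{r_k\zeta}{2\lambda_k}\Big)$$
*is injective on the closed disc $|\zeta|\le\mu$.*

*Proof.* Take $\nu=-\mu$, and note that $\Theta(\zeta)$ is an argument of $\Pi(\bar\zeta)$. Since $\Theta(t\zeta)\to0$ as $t\downarrow0$, the failure of (i) gives a point $\zeta\in K$ with $\Theta(\zeta)=\pi$. Then $\Pi(\zeta)=\Pi(\bar\zeta)$, so $\Pi$ is not injective.

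Conversely, assume (i), and suppose that $\Pi(\zeta)=\Pi(\zeta')$ for distinct points of the disc. The cyclic linear system
$$(2a_k-\zeta')y_{k+1}=(2a_k-\zeta)y_k$$
has determinant zero. It therefore has a nonzero solution $y$, which is nonconstant because $\zeta\ne\zeta'$. Write the system as $2a_k(y_k-y_{k+1})=\zeta y_k-\zeta'y_{k+1}$, multiply by $\overline{y_k-y_{k+1}}$, and sum. With $W=Q(y)+2iA(y)\ne0$, relations (2.3) and (3.11) give
$$2\mu|W|\le2\sum_ka_k|y_{k+1}-y_k|^2=\zeta W+\zeta'\overline W.$$
This forces $\zeta W=\zeta'\overline W=\mu|W|$, whence $\zeta'=\bar\zeta$. Thus $\Pi$ is real at a nonreal point of the disc, which contradicts $0<\Theta<\pi$. □

The criterion can be evaluated explicitly in two cases.

**Corollary 3.6.** (a) *If $r_k/\lambda_k=r$ for all $k$, the conditions of Theorem 3.4 hold if and only if*
$$r<\begin{cases}\dfrac{2\sin(\pi/m)}{\mu},&\nu\le\mu\sin(\pi/m),\\[2mm]\dfrac{2}{\nu+\sqrt{\mu^2-\nu^2}\,\cot(\pi/m)},&\nu>\mu\sin(\pi/m).\end{cases}$$

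(b) *If $m=3$, put $\sigma_1=a_1+a_2+a_3$ and $\sigma_2=a_1a_2+a_2a_3+a_3a_1$. The conditions hold if and only if*
$$3\mu\le2\sigma_1\qquad\text{and}\qquad\mu^2<4(\xi^2-\sigma_1\xi+\sigma_2)\quad\forall\,\xi\in[\nu,\mu).$$

*Proof.* In case (a), condition (i) says that $2/r>\xi+\eta\cot(\pi/m)$ on $K$. Maximizing the right-hand side gives the result.

In case (b), put $c_k=\cot\theta_k$. The imaginary part of $\prod_k(c_k+i)$ is $c_1c_2+c_2c_3+c_3c_1-1$, and it is positive exactly when $\Theta<\pi$ or $\Theta>2\pi$. All the sums $c_j+c_k$, $j\ne k$, are positive in the first case and negative in the second. Hence $\Theta<\pi$ if and only if $c_1+c_2+c_3>0$ and $c_1c_2+c_2c_3+c_3c_1>1$. By (2.6), these inequalities are
$$3\xi<2\sigma_1,\qquad \xi^2+\eta^2<4(\xi^2-\sigma_1\xi+\sigma_2).$$
It remains to let $\xi+i\eta$ range over $K$. □

*Example 3.7.* Let $m=3$, $\lambda_k=1$, $(r_1,r_2,r_3)=(1/2,1/3,1/4)$, and $\nu=1$. Then
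$$4(\xi^2-\sigma_1\xi+\sigma_2)=(2\xi-9)^2+23,$$
so the conditions of Theorem 3.4 hold exactly when $\mu<\sqrt{23}$. For $\mu=4$, the system (2.1) is thus uniquely solvable for every choice of $C$, $T$, and the $g_k$. The hypothesis $r_k<2\nu/\mu^2=1/8$ of [5, Corollary 3.7] fails for all three parameters.

We next apply these results to the projection system (2.2). The first application extends the bound of [7] to arbitrary constraints and unequal parameters.

**Corollary 3.8.** *Let $T$ be $\mu$-Lipschitz. If $\mu r_k\le2$ for all $k$ and*
$$\sum_{k=1}^m\arcsin\frac{\mu r_k}2<\pi,$$
*then every solution of (2.2) is diagonal. On the other hand, if $\sum_k\arctan(\mu r_k/2)\ge\pi$, then (2.2) has a nondiagonal solution for some polygon $C\subset\mathbb R^2$ and some skew-symmetric linear $T$ with $\|T\|\le\mu$.*

*Proof.* The point $2/r_k-\bar\zeta$ lies in the disc of radius $\mu$ about $2/r_k$. Hence $\theta_k\le\arcsin(\mu r_k/2)$, and Theorem 3.4 applies.

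For the second assertion, choose $\eta\in(0,\mu]$ such that the angles $\alpha_k=\arctan(\eta r_k/2)$ add up to $\pi$. Let $C$ be a cyclic polygon with these angles, and let $Tx=-i\eta x$. Then
$$z_k-r_kTz_k-z_{k+1}=2\tan\alpha_k\sin\alpha_k\;e^{i\alpha_k}z_k.$$
This is an outer normal to the side $[z_k,z_{k+1}]$, so (2.2) holds. □

For three equal parameters, the exact bound for (2.2) can be found as well.

**Theorem 3.9.** *Let $m=3$, $r_1=r_2=r_3=r$, and $0\le\nu<\mu$. Every solution of (2.2) is diagonal, for every $H$, $C$, and $T\in\mathcal M(\nu,\mu)$, if and only if*
$$r<\max\Big\{\frac{\sqrt3}{\mu},\ \frac{\sqrt3}{2\sqrt{\mu^2-\nu^2}}\Big\}.\tag{3.13}$$

*Proof.* Let $x$ be a nondiagonal solution. Corollary 3.8 gives $r\mu\ge\sqrt3$. Put
$$e_k=x_{k+1}-x_k,\qquad f_k=\frac{e_{k+1}-e_{k-1}}{\sqrt3},\qquad w_k=Tx_{k+1}-Tx_k,\qquad N=\sum_k\|e_k\|^2.$$
Since $e_1+e_2+e_3=0$, we have $\sum_k\langle e_k,e_{k+1}\rangle=-N/2$. The vectors $e$ and $f$ are orthogonal in $H^3$, both have squared norm $N$, and $f_{k-1}-f_k=-\sqrt3\,e_{k+1}$.

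Testing the $k$th inequality with $x=x_{k+2}$ gives $\langle rTx_k+e_k,e_{k+1}\rangle\ge0$. Therefore
$$\langle w,f\rangle=-\sqrt3\sum_k\langle Tx_k,e_{k+1}\rangle\le-\frac{\sqrt3N}{2r}.$$
Also $\langle w,e\rangle\ge\nu N$ and $\|w\|^2\le\mu^2N$. Bessel's inequality yields $\mu^2\ge\nu^2+3/(4r^2)$. Thus (3.13) fails.

Conversely, suppose that (3.13) fails. We use a cycle on roots of unity, a device also employed for the heavy-ball method in [15]. The number $t=\sqrt{r^2\mu^2-3/4}$ satisfies $t\ge3/2$ and $t\ge r\nu$. Let $\varepsilon=e^{2\pi i/3}$, let $C$ be the triangle with vertices $1,\varepsilon,\varepsilon^2$, and put
$$Tx=r^{-1}\big(t-i\sqrt3/2\big)x.$$
Then $T\in\mathcal M(\nu,\mu)$ and $1-rT(1)=\varepsilon-(t-3/2)$. Since $\operatorname{Re}z\ge\operatorname{Re}\varepsilon$ on $C$, this point projects to $\varepsilon$. By rotational symmetry, $x_k=\varepsilon^k$ solves (2.2). □

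*Remark 3.10.* The bound (3.13) is strictly larger than the contraction bound $2\nu/\mu^2$ of [5, Corollary 3.7], except at $\nu=\sqrt3\mu/2$, where the two agree. Their ratio tends to infinity both as $\nu/\mu\to0$ and as $\nu/\mu\to1$. The comparison concerns unique solvability; we make no claim about the convergence of the iteration of [5] in the larger range.

*Remark 3.11.* The necessity in Theorem 3.4 uses the freedom to choose the $g_k$. If all of them are required to be the identity, condition (i) is sufficient but not always necessary, as Theorem 3.9 shows for $\nu>\sqrt3\mu/2$. The exact region for that subclass with arbitrary unequal parameters is not determined here. For $\mu$-Lipschitz operators, it lies between the two bounds of Corollary 3.8.
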